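# Monotone and Submonotone Cuscos on ℝⁿ Are Pointwise Translates of Michel–Penot Subdifferentials

Claude

*Autonomous unpublished manuscript*

Burke and Qi showed that the Michel–Penot subdifferential $\partial^\diamond f$ of a semismooth quasidifferentiable function is submonotone, although it need not be closed. In this article a converse is obtained that requires no cyclic condition. Every submonotone cusco $T$ on an open subset of $\mathbb R^n$ (a closed, locally bounded operator with nonempty convex values) satisfies $T(x)=\partial^\diamond f(x)+g(x)$ at every point, where $f$ is locally Lipschitz and quasidifferentiable and $g$ is single-valued. If $T$ is strictly submonotone, as is every maximal monotone operator on the interior of its domain, then $f$ can be chosen semismooth and $g$ skew to first order. Even for maximal monotone operators, the Clarke subdifferential cannot in general replace $\partial^\diamond$ when $n\ge5$, and $g$ cannot in general be continuous when $n\ge3$. Planar examples show that closedness and strictness cannot be omitted from the respective statements.

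## 1. INTRODUCTION

Many inclusions in optimization and equilibrium theory have the form $0\in\partial f(x)+g(x)$, where $g$ is single-valued and a nonsmooth function $f$ accounts for all of the set-valuedness. The theory of monotone operators appears to cover much more than this. It is natural to ask whether the values of a monotone operator can have an arrangement of shapes that no subdifferential reproduces.

Several lines of work bear on this question. Rockafellar [14] identified the subdifferentials of convex functions by cyclic monotonicity, and Daniilidis, Georgiev, and Penot [7] integrate operators that are cyclically submonotone. Without a cyclic condition, Asplund [2] writes a maximal monotone operator as a convex subdifferential plus an acyclic operator; see also Borwein and Wiersma [3]. The acyclic part need not be single-valued, as Example 8 below shows. Krauss [11] represents every maximal monotone operator by a saddle function, but this doubles the number of variables. Finally, Zajíček [17] and Alberti and Ambrosio [1] estimate the size of the sets on which a monotone operator is multivalued. None of these results produces a function of $x$ alone whose subdifferentials have the shapes of the sets $T(x)$.

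We construct such a function, and we do so for the larger class of submonotone operators introduced by Spingarn [16]. The function cannot in general be convex, and the subdifferential cannot in general be Clarke's. The appropriate objects turn out to be the possibly nonclosed operators studied by Burke and Qi [4, Proposition 5 and Theorem 8].

**THEOREM 1** (Burke and Qi). *A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is semismooth and quasidifferentiable if and only if its Michel–Penot subdifferential $\partial^\diamond f$ is submonotone and weak directionally closed.*

Our main result follows. Its terminology is reviewed in Section 2.

**THEOREM 2.** *Let $T$ be a submonotone cusco on an open set $U\subset\mathbb R^n$.*

(I) *There are a locally Lipschitz, quasidifferentiable function $f:U\to\mathbb R$ and a locally bounded mapping $g:U\to\mathbb R^n$ such that*
$$T(x)=\partial^\diamond f(x)+g(x)\qquad\text{for every }x\in U.\tag{1}$$
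*Moreover, $g$ is continuous at each point where $T$ is single-valued, and $\operatorname{diam}\partial^\circ f(x)\le C_n\operatorname{diam}T(x)$ on $U$, where $C_n$ depends only on $n$.*

(II) *If $T$ is strictly submonotone, then one can also require that $f$ be semismooth, that every $x\in U$ be a Lebesgue point of $g$, and that, for every $x\in U$,*
$$\langle g(y)-g(x),y-x\rangle=o(|y-x|)\qquad\text{as }y\to x.\tag{2}$$

Equation (1) is exact at every point, although $T$ may have multivalued points of every dimension in every open subset of $U$.

Section 2 contains the definitions and two elementary lemmas. In Section 3 we show that the difference between an operator and a closed suboperator is carried by a function. In Section 4 this is applied to hyperplane slices of $T$, and Theorem 2 follows by induction on the dimension of the range. Section 5 contains the counterexamples.

## 2. THE BASIC TOOLS

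We write $B(x,r)$ for a closed ball and $\mathbb B$ for the closed unit ball, and we set $\operatorname{diam}\varnothing=0$. For a nonempty compact convex set $C$, let
$$\sigma_C(h):=\max_{u\in C}\langle u,h\rangle,\qquad C_h:=\{u\in C:\langle u,h\rangle=\sigma_C(h)\}.$$
The face $C_h$ is a singleton exactly when $\sigma_C$ is differentiable at $h$, and hence for almost every $h$. For functions $p,q$ on $\mathbb R^n$, the notation $p\sim q$ means that $p-q$ is linear. For $h\ne0$, the notation $y\to_h x$ means that $y\to x$, $y\ne x$, and $(y-x)/|y-x|\to h/|h|$.

A *cusco* on $U$ is a locally bounded multifunction with nonempty convex values whose graph is closed in $U\times\mathbb R^n$. A multifunction $T$ is

(a) *submonotone* if, for each $x\in\operatorname{dom}T$,
$$\liminf_{\substack{y\to x,\ y\ne x\\ u\in T(y),\ v\in T(x)}}\frac{\langle u-v,y-x\rangle}{|y-x|}\ge0;$$

(b) *strictly submonotone* if, for each $x\in\operatorname{dom}T$,
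$$\liminf_{\substack{y,z\to x,\ y\ne z\\ u\in T(y),\ v\in T(z)}}\frac{\langle u-v,y-z\rangle}{|y-z|}\ge0;$$

(c) *weak directionally closed* (WDC) if $\limsup_{y\to_h x}\sigma_{T(y)}(h)\le\sigma_{T(x)}(h)$ for each $x\in\operatorname{dom}T$ and $h\neq0$.

For a submonotone cusco, the definitions give
$$y_k\to_h x,\quad u_k\in T(y_k),\quad u_k\to u\quad\Longrightarrow\quad u\in T(x)_h.\tag{3}$$

Let $w$ be locally Lipschitz, with Clarke subdifferential $\partial^\circ w$, and put
$$\operatorname{osc}w(x):=\operatorname{diam}\partial^\circ w(x).$$
We use the upper semicontinuity of $\partial^\circ w$, the sum and product rules, and the Lebourg Mean Value Theorem. We also use the *gradient formula*: $\partial^\circ w(x)$ is the convex hull of the limits of gradients taken outside any given null set. These facts are in [5, Chap. 2].

The Michel–Penot subdifferential [12] is the compact convex set $\partial^\diamond w(x)\subset\partial^\circ w(x)$ with support function
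$$h\mapsto\sup_k\ \limsup_{t\downarrow0}\,[w(x+tk+th)-w(x+tk)]/t.$$
The function $w$ is *quasidifferentiable* if at each $x$ the directional derivative $w'(x;\cdot)$ exists and is sublinear. In that case $w'(x;\cdot)=\sigma_{\partial^\diamond w(x)}$. Thus, to obtain (1), we must construct $f$ with $f'(x;\cdot)\sim\sigma_{T(x)}$ for all $x$.

For $h\ne0$, define
$$\partial w(x;h):=\{\lim\xi_k:\ \xi_k\in\partial^\circ w(y_k),\ y_k\to_h x\}.$$
If $\langle\cdot,h\rangle$ is constant on this set, then the Mean Value Theorem shows that $w'(x;h)$ exists and equals the constant. The function $w$ is *semismooth* at $x$ [13] if this happens for every $h\neq0$.

The two parts of Theorem 2 are proved together. To this end we give the word *admissible* two meanings.

*Case* I. An operator on $\mathbb R^n$ is admissible if it is submonotone, has compact graph, and has convex, possibly empty, values. A locally Lipschitz function on $\mathbb R^n$ is admissible at $x$ if it is directionally differentiable at $x$.

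*Case* II. An admissible operator must also be strictly submonotone. A locally Lipschitz function $w$ is admissible at $x$ if it is semismooth at $x$ and $\partial w(x;h)$ is a singleton for almost every $h$.

Lemmas 3 and 4, Proposition 5, and Theorem 6 hold in each case.

**LEMMA 3.** (i) *The functions admissible at $x$ form a vector space, which contains every locally Lipschitz function that is $C^1$ near $x$.*

(ii) *If $w$ is admissible at $x$ and $\chi$ is $C^1$, then $\chi w$ is admissible at $x$, with $(\chi w)'(x;\cdot)\sim\chi(x)w'(x;\cdot)$ and $\operatorname{osc}(\chi w)(x)\le|\chi(x)|\operatorname{osc}w(x)$.*

(iii) *Let each $w_m$ be admissible at $x$, bounded by $c_m$, and $c_m$-Lipschitz, where $\sum c_m<\infty$. Then $w:=\sum w_m$ is admissible at $x$, with $w'(x;\cdot)=\sum w_m'(x;\cdot)$ and $\operatorname{osc}w(x)\le\sum\operatorname{osc}w_m(x)$.*

*Proof.* Parts (i) and (ii) follow from the sum and product rules. In (iii), the tail $\sum_{m>N}w_m$ has a Lipschitz constant $\tau_N\to0$. This gives the assertion about directional derivatives, as well as
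$$\partial^\circ w(y)\subset\sum_{m\le N}\partial^\circ w_m(y)+\tau_N\mathbb B,\qquad \partial w(x;h)\subset\sum_{m\le N}\partial w_m(x;h)+\tau_N\mathbb B.$$
The remaining assertions follow on letting $N\to\infty$. ∎

The next lemma erases the singularities of a function outside a closed set and keeps those on it. The smoothing device is standard; compare [6].

**LEMMA 4.** *Let $Z\subset\mathbb R^n$ be compact, possibly empty, let $\varepsilon>0$, and let $w$ be locally Lipschitz and admissible at each point of $Z$. There is a function $R_Zw$, admissible everywhere and $C^\infty$ off $Z$, such that*

(i) *$(R_Zw)'(x;\cdot)=w'(x;\cdot)$ and $\partial^\circ(R_Zw)(x)\subset\partial^\circ w(x)$ for $x\in Z$;*

(ii) *$|w-R_Zw|\le\varepsilon$.*

*If $\operatorname{osc}w\le c$ off $Z$, then one can also require that $w-R_Zw$ be $(c+2\varepsilon)$-Lipschitz.*

*Proof.* Put $d(y):=\min\{1,\operatorname{dist}(y,Z)\}$. Let $(\chi_i)_{i\ge1}$ be a locally finite smooth partition of unity on $\mathbb R^n\setminus Z$ with compact supports $S_i$. Let $w_i$ be a mollification of $w$ with radius $r_i$ so small that, on $S_i$,
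$$r_i\le d^2/2,\qquad(1+|\nabla\chi_i|)\,|w_i-w|\le\varepsilon2^{-i}d^2.$$
If $\operatorname{osc}w\le c$ off $Z$, we also require that $\operatorname{diam}\partial^\circ w(B(y,r_i))\le c+\varepsilon$ for $y\in S_i$. This is possible by upper semicontinuity and compactness.

Define $\tilde w=R_Zw$ to be $w$ on $Z$ and $\sum\chi_iw_i$ off $Z$. Then $|\tilde w-w|\le\varepsilon d^2$, and off $Z$,
$$\nabla\tilde w=\sum\chi_i\nabla w_i+\sum(w_i-w)\nabla\chi_i.$$
The last sum has norm at most $\varepsilon d^2$. Thus $\tilde w-w$ is continuous, vanishes on $Z$ together with its derivative, and has local Lipschitz constants off $Z$ that are bounded on bounded sets. It is therefore locally Lipschitz. Under the additional hypothesis, its gradient has norm at most $c+2\varepsilon$ almost everywhere.

For almost every $y\in\mathbb R^n$ we now have
$$\nabla\tilde w(y)\in\operatorname{co}\partial^\circ w\big(B(y,d(y)^2/2)\big)+\varepsilon d(y)^2\mathbb B.$$
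Let $x\in Z$. The gradient formula gives $\partial^\circ\tilde w(x)\subset\partial^\circ w(x)$ and, for $y\ne x$,
$$\partial^\circ\tilde w(y)\subset\operatorname{co}\partial^\circ w\big(B(y,|y-x|^2)\big)+\varepsilon|y-x|^2\mathbb B.$$
By Carathéodory's Theorem, $\partial\tilde w(x;h)\subset\operatorname{co}\partial w(x;h)$. Hence $\tilde w$ is admissible at $x$ in either case. ∎

## 3. SUBMONOTONE OPERATORS AND THEIR SUBOPERATORS

An operator may have nonzero circulation and so have no potential. A suboperator has the same circulation along curves in its domain, which suggests that the difference of the two should have a potential. The next proposition makes this precise.

In Case I we use a penalized form of McShane's extension formula. In Case II the potential is the value of a zero-sum game in which the operator plays against the suboperator. This game is akin to the saddle functions of Krauss [11], and its value is differentiated in the manner of Danskin [8].

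**PROPOSITION 5.** *Let $T$ and $A$ be admissible operators with $A(x)\subset T(x)$ for all $x$. There is a locally Lipschitz function $W$ on $\mathbb R^n$ that, at every $x\in\operatorname{dom}A$, is admissible and satisfies*
$$W'(x;\cdot)=\sigma_{T(x)}-\sigma_{A(x)},\qquad\operatorname{osc}W(x)\le14\operatorname{diam}T(x).$$

*Proof in Case* I. We may assume that $Z:=\operatorname{dom}A$ is nonempty. For $z\in Z$, the function $\psi_z:=\sigma_{T(z)}-\sigma_{A(z)}$ is nonnegative and Lipschitz with constant $\operatorname{diam}T(z)$. Let $e_z(R)$ be the least $e\ge0$ such that
$$\operatorname{dist}(a,A(z))\le e,\qquad\langle v-a,x-z\rangle\le e|x-z|\tag{4}$$
whenever $x\in Z\cap B(z,R)$, $a\in A(x)$, and $v\in T(z)$. The function $e_z$ is nondecreasing, and $e_z(R)\le\operatorname{diam}T(B(z,R))$. Since $A$ is closed and $T$ is submonotone, $e_z(R)\to0$ as $R\downarrow0$. Define
$$E_z(r):=r^2+3\int_0^{2r}e_z(2t+\sqrt t)\,dt,$$
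$$w_z(y):=\psi_z(y-z)-E_z(|y-z|),\qquad W:=\sup_{z\in Z}w_z.$$
The $w_z$ are uniformly bounded and equi-Lipschitz on bounded sets, so $W$ is locally Lipschitz.

Fix $x\in Z$ and $a\in A(x)$. Given $y\in\mathbb R^n$ and $z\in Z$, put $r:=|y-z|$ and $e:=e_z(2r+\sqrt r)$, and let $v\in T(z)$ maximize $\langle\cdot,y-z\rangle$. Note that $E_z(r)\ge r^2+3er$. If $|x-z|\le2r+\sqrt r$, then (4) gives $\sigma_{A(z)}(y-z)\ge\langle a,y-z\rangle-er$, and therefore
$$w_z(y)\le\langle v-a,y-x\rangle+\langle v-a,x-z\rangle-2er-r^2.\tag{5}$$

For $y=x$, relations (4) and (5) give $w_z(x)\le-|x-z|^2$. Hence $W(x)=w_x(x)=0$. It also follows that, for each $\eta>0$, the supremum defining $W$ may be restricted to $|z-x|\le\eta$ on some neighborhood of $x$. Wherever it exists,
$$|\nabla w_z(y)|\le\operatorname{diam}T(z)+2r+6e_z(4r+\sqrt{2r}).$$
As $y,z\to x$, this is at most $7\operatorname{diam}T(x)+o(1)$. The bound on $\operatorname{osc}W(x)$ follows.

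Put $s:=|y-x|$. We have $W(y)\ge w_x(y)=\psi_x(y-x)-o(s)$. It remains to prove that
$$w_z(y)\le\psi_x(y-x)+o(s)\qquad\text{as }y,z\to x.\tag{6}$$
If $|x-z|>2r+\sqrt r$, then $r\le s^2$. Thus $w_z(y)\le O(s^2)$, and (6) holds because $\psi_x\ge0$.

Otherwise, apply (5) with $a\in A(x)$ chosen to maximize $\langle\cdot,y-x\rangle$. Since $\operatorname{dist}(v,T(x))\to0$, the first term on the right of (5) is at most $\psi_x(y-x)+o(s)$. If $|x-z|\le2r$, then the second term is at most $2er$, by (4). If $|x-z|>2r$, then $|x-z|\le2s$, and the second term is at most $o(s)$, by submonotonicity at $x$. This proves (6). ∎

*Proof in Case* II. Again assume that $\operatorname{dom}A\neq\varnothing$. By strict submonotonicity and compactness, there is a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that
$$\langle u-u',z-z'\rangle\ge-\omega(|z-z'|)\,|z-z'|$$
for all $p=(z,u)$ and $q=(z',u')$ in $\operatorname{graph}T$. The function
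$$\Omega(y):=|y|^2+\int_0^{2|y|}\omega(t)\,dt$$
is $C^1$, has $\nabla\Omega(0)=0$, and satisfies $\Omega(y)\ge|y|^2+\omega(|y|)|y|$. Consider the antisymmetric payoff
$$\Pi_y(p,q):=\Big\langle u-u',\,y-\frac{z+z'}2\Big\rangle-\Omega(y-z)+\Omega(y-z'),$$
and extend it bilinearly to probability measures. Let $\mu$ range over the probability measures on $\operatorname{graph}T$, and $\nu$ over those on $\operatorname{graph}A$. By the minimax theorem for continuous payoffs on compact spaces [10], we may define
$$W(y):=\max_\mu\min_\nu\Pi_y(\mu,\nu)=\min_\nu\max_\mu\Pi_y(\mu,\nu).$$
This function is locally Lipschitz. The sets $M(y)$ and $N(y)$ of optimal $\mu$ and $\nu$ are nonempty, convex, and weak* compact, and they have closed graphs as functions of $y$. Optimality gives
$$W(y')-W(y)\le\Pi_{y'}(\mu,\nu)-\Pi_y(\mu,\nu)\qquad\text{for }\mu\in M(y'),\ \nu\in N(y).\tag{7}$$
The gradient of $\Pi_y(\mu,\nu)$ in $y$ is $b_y(\mu)-b_y(\nu)$, where
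$$b_y(\mu):=\int\big(u-\nabla\Omega(y-z)\big)\,d\mu(z,u).$$
Apply (7) to a sequence of difference quotients realizing a Clarke directional derivative at $y$, and pass to weak* limits of the measures. This bounds that derivative by the support function of the compact convex set $b_y(M(y))-b_y(N(y))$. Hence
$$\partial^\circ W(y)\subset b_y(M(y))-b_y(N(y)).\tag{8}$$

Fix $x\in\operatorname{dom}A$. For $v\in T(x)$ and $p=(z,u)\in\operatorname{graph}T$,
$$\Pi_x(p,(x,v))=-\Pi_x((x,v),p)=\tfrac12\langle u-v,x-z\rangle-\Omega(x-z)\le-|x-z|^2.$$
Both players have a pure strategy of the form $(x,v)$. It follows that $W(x)=0$, that $M(x)$ consists exactly of the measures carried by $\{x\}\times T(x)$, and that $N(x)$ consists exactly of those carried by $\{x\}\times A(x)$. By (8), $\partial^\circ W(x)\subset T(x)-A(x)$, so $\operatorname{osc}W(x)\le2\operatorname{diam}T(x)$.

Let $|h|=1$ and $\xi\in\partial W(x;h)$. By (8), there are $y_k\to_h x$, $\mu_k\in M(y_k)$, and $\nu_k\in N(y_k)$ such that, along a subsequence,
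$$b_{y_k}(\mu_k)\to\bar v\in T(x),\qquad b_{y_k}(\nu_k)\to\bar a\in A(x),\qquad\xi=\bar v-\bar a.$$
For any $v\in T(x)$ and $a\in A(x)$, two applications of (7) yield
$$(\Pi_{y_k}-\Pi_x)\big((x,v),\nu_k\big)\le W(y_k)-W(x)\le(\Pi_{y_k}-\Pi_x)\big(\mu_k,(x,a)\big).$$
Divide by $|y_k-x|$ and pass to the limit. We obtain $\langle v-\bar a,h\rangle\le\langle\bar v-a,h\rangle$, that is, $\langle v+a,h\rangle\le\langle\bar v+\bar a,h\rangle$. Since $v$ and $a$ are arbitrary, $\bar v\in T(x)_h$ and $\bar a\in A(x)_h$. Thus
$$\partial W(x;h)\subset T(x)_h-A(x)_h.$$
The set on the right is a singleton for almost every $h$, and on it $\langle\cdot,h\rangle$ has the constant value $\sigma_{T(x)}(h)-\sigma_{A(x)}(h)$. ∎

## 4. THE CONSTRUCTION OF THE POTENTIAL

We first treat operators with compact graph. No regularity is assumed of their domains.

**THEOREM 6.** *For each $d\ge0$ there is a constant $C_d$ with the following property. If $T$ is an admissible operator on $\mathbb R^n$ whose range lies in an affine subspace of dimension $d$, then there is an everywhere admissible function $f$ such that*
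$$f'(x;\cdot)\sim\sigma_{T(x)}\quad\text{on }\operatorname{dom}T,\qquad\operatorname{osc}f(x)\le C_d\operatorname{diam}T(x)\quad\text{on }\mathbb R^n.$$

*Proof.* For $d=0$, take $f=0$ and $C_0=0$. Let $d\ge1$ and assume the result for $d-1$. Let $e_1,\dots,e_d$ be an orthonormal basis of the subspace parallel to the given affine subspace. The sets
$$Y_m:=\{x:\operatorname{diam}T(x)\ge2^{-m}\},\qquad m\in\mathbb Z,$$
are compact and increase with $m$, and $Y_{m_0}=\varnothing$ for some $m_0$.

*Step* 1 (*slicing*). Fix $m>m_0$ and put $\tau:=2^{-m}/\sqrt d$. Let $H_1,\dots,H_N$ be those hyperplanes
$$\{u:\langle u,e_i\rangle=k\tau\},\qquad1\le i\le d,\quad k\in\mathbb Z,$$
that meet the range of $T$. If $x\in Y_m$, then one of the intervals $\langle T(x),e_i\rangle$ has length at least $\tau$, so $T(x)$ meets some $H_j$. If $x\notin Y_{m-1}$, then $T(x)$ meets at most $\kappa:=d(2\sqrt d+1)$ of the $H_j$.

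The operator $A_j(x):=T(x)\cap H_j$ is admissible, and its range lies in an affine subspace of dimension $d-1$. Let $F_j$ be the sum of the function given by the induction hypothesis for $A_j$ and the function given by Proposition 5 for $T$ and $A_j$. At each point $x$ of the compact set $Z_j:=Y_m\cap\operatorname{dom}A_j$, the function $F_j$ is admissible, and
$$F_j'(x;\cdot)\sim\sigma_{T(x)},\qquad\operatorname{osc}F_j(x)\le(C_{d-1}+14)\operatorname{diam}T(x).$$

*Step* 2 (*removing overlaps*). Put $Z_j^-:=Z_j\cap\bigcup_{l<j}Z_l$, so that the sets $Z_j\setminus Z_j^-$ partition $Y_m$. Using Lemma 4, define
$$v_m:=\sum_{j=1}^N\big(R_{Z_j}F_j-R_{Z_j^-}F_j\big).$$
The $j$th term is admissible everywhere and smooth off $Z_j$. Its directional derivative is equivalent to $\sigma_{T(x)}$ at each $x\in Z_j\setminus Z_j^-$ and is linear at all other points. On $Z_j$ its oscillation is at most $2(C_{d-1}+14)\operatorname{diam}T(x)$.

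Consequently, $v_m$ is admissible everywhere, is smooth off $Y_m$, and satisfies $v_m'(x;\cdot)\sim\sigma_{T(x)}$ on $Y_m$. A point outside $Y_{m-1}$ lies in at most $\kappa$ of the $Z_j$. Therefore
$$\operatorname{osc}v_m\le c\,2^{-m}\quad\text{off }Y_{m-1},\qquad c:=4\kappa(C_{d-1}+14).\tag{9}$$

*Step* 3 (*summation*). As in the proof of Mittag-Leffler's theorem, we subtract correction terms to make the series converge. By (9) and Lemma 4 with $\varepsilon=2^{-m}$, we can arrange that
$$w_m:=v_m-R_{Y_{m-1}}v_m$$
is bounded by $2^{-m}$ and is Lipschitz with constant $(c+2)2^{-m}$. This function is admissible everywhere and smooth off $Y_m$. Its directional derivative is equivalent to $\sigma_{T(x)}$ at each $x\in Y_m\setminus Y_{m-1}$ and is linear at all other points.

By Lemma 3, $f:=\sum_{m>m_0}w_m$ is admissible everywhere. If $x\in Y_m\setminus Y_{m-1}$, then $f'(x;\cdot)\sim\sigma_{T(x)}$. Since $w_l$ is smooth near $x$ for $l<m$, we also have
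$$\operatorname{osc}f(x)\le\sum_{l\ge m}2(c+2)2^{-l}\le4(c+2)\operatorname{diam}T(x).$$
If $x$ lies in no $Y_m$, then $T(x)$ has at most one point, $\operatorname{osc}f(x)=0$, and $f'(x;\cdot)$ is linear. The result follows with $C_d:=4(c+2)$. ∎

*Proof of Theorem* 2. We work in Case I for part (I) and in Case II for part (II). Let $(\chi_i)$ be a locally finite smooth partition of unity on $U$ with compact supports. Apply Theorem 6, with $d=n$, to the restriction of $T$ to $\operatorname{supp}\chi_i$, and call the resulting function $f_i$. By Lemma 3, $f:=\sum\chi_if_i$ is admissible at each $x\in U$, with
$$f'(x;\cdot)\sim\sigma_{T(x)},\qquad\operatorname{osc}f(x)\le C_n\operatorname{diam}T(x).$$
Define $g(x)$ by
$$\sigma_{T(x)}=f'(x;\cdot)+\langle g(x),\cdot\rangle.\tag{10}$$
Then $f$ is quasidifferentiable and (1) holds. In particular,
$$g(y)\in T(y)-\partial^\circ f(y)\qquad\text{for }y\in U,\tag{11}$$
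so $g$ is locally bounded. If $T(x)$ is a singleton, then so is $\partial^\circ f(x)$, and (11) shows that $g$ is continuous at $x$. This proves (I). By (10) and Rademacher's Theorem, $T$ is single-valued almost everywhere, so $g$ is also measurable.

In Case II, $f$ is semismooth. By (3) and (11), every cluster point of $g(y)$ as $y\to_h x$ lies in $T(x)_h-\partial f(x;h)$. On this set, $\langle\cdot,h\rangle$ equals $\sigma_{T(x)}(h)-f'(x;h)=\langle g(x),h\rangle$. Compactness of the unit sphere now gives (2).

Finally, for almost every $h$, the set $\partial f(x;h)$ is a singleton $\{\xi\}$. Then $\partial^\circ f(x+th')$ shrinks to $\xi$ as $t\downarrow0$ and $h'\to h$. By the Mean Value Theorem, $f'(x;\cdot)$ has gradient $\xi$ at $h$, so (10) gives $T(x)_h=\{\xi+g(x)\}$. Hence $g(x+th)\to g(x)$ for almost every $h$. By dominated convergence, $x$ is a Lebesgue point of $g$. ∎

A maximal monotone operator is a cusco on the interior of its domain [15, Chap. 12]. Combining Theorem 2 with Theorem 1, which is local, we obtain the following.

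**COROLLARY 7.** *On the interior of its domain, every maximal monotone operator on $\mathbb R^n$ is the sum of a submonotone, WDC Michel–Penot subdifferential and a locally bounded single-valued mapping satisfying* (2).

## 5. THE LIMITS OF THE DECOMPOSITION

The first example shows why the Michel–Penot subdifferential is needed.

**EXAMPLE 8.** *For $n\ge5$ there is a bounded maximal monotone operator $T$ with domain $\mathbb R^n$ that cannot be written as $\partial^\circ f+g$ with $f$ locally Lipschitz and $g$ single-valued. For $n\ge3$ there is one that cannot be written as $\partial^\diamond f+g$ with $f$ locally Lipschitz and $g$ continuous.*

Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C\times\mathbb C$. For $k\ge1$ and $s\in\mathbb R$, put $t_k:=2^{-k}$, $r_k:=t_k^2/16$, and
$$x_k(s):=(t_k,\ r_ke^{2is},\ 0),\qquad u_k(s):=(t_k,\ ie^{2is},\ e^{is}).$$
The product $\langle u_k(s)-u_l(s'),x_k(s)-x_l(s')\rangle$ vanishes for $k=l$. For $k<l$ it is at least $(t_k-t_l)^2-2(r_k+r_l)\ge0$. So these pairs form a monotone set.

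Let $C:=\operatorname{co}\{(ie^{2is},e^{is}):s\in\mathbb R\}$ and $K:=[0,1]\times C$. Let $\operatorname{graph}T$ contain the pairs above and be maximal among the monotone subsets of $\mathbb R^5\times K$. The Debrunner–Flor Theorem [9] states that, for compact convex $K$, any such subset can be extended monotonically to any given $x$ with a value in $K$. Hence $T$ is a monotone cusco on $\mathbb R^5$, and it is maximal monotone by [4, Proposition 7].

Let $u\in T(x_k(s))$. Testing monotonicity against $(x_k(s'),u_k(s'))$ as $s'\to s$ from either side gives
$$\langle u,\dot x_k(s)\rangle=\langle u_k(s),\dot x_k(s)\rangle=2r_k.\tag{12}$$

Suppose that $T=\partial^\circ f+g$. After adding a linear function to $f$, we may assume that $g(0)=0$. The mapping $g$ is bounded near $0$. Let $\alpha_k(s)$ and $\beta_k(s)$ be the two complex components of $g(x_k(s))$. We claim that
$$\sup_s|\alpha_k(s)|\to0.\tag{13}$$
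Let $(s,\alpha,\beta)$ be a cluster point of $(s_k,\alpha_k(s_k),\beta_k(s_k))$, where $s_k\in[0,\pi]$. Since $x_k$ has period $\pi$, the set $T(x_k(s_k))$ contains both $u_k(s_k)$ and $u_k(s_k+\pi)$. The closedness of $\partial^\circ f$ and the inclusion $\partial^\circ f(0)\subset K$ then give
$$(ie^{2is}-\alpha,\ \pm e^{is}-\beta)\in C.$$
The last component of a point of $C$ has modulus at most $1$, so $\beta=0$. The only point of $C$ with last component $e^{is}$ is $(ie^{2is},e^{is})$, so $\alpha=0$. This proves (13).

Wherever it exists, the derivative of the Lipschitz function $f\circ x_k$ lies in $\langle\partial^\diamond f(x_k),\dot x_k\rangle\subset\langle\partial^\circ f(x_k),\dot x_k\rangle$. By (12) it is at least $2r_k(1-|\alpha_k|)$, and by (13) it exceeds $r_k$ when $k$ is large. This is impossible for a periodic function.

For the second assertion, delete the last factor $\mathbb C$. Then (13) follows from the continuity of $g$ at $0$, and the same contradiction results. In higher dimensions, append zero coordinates.

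It follows that Asplund's acyclic part can be set-valued. If the operator on $\mathbb R^3$ were $\partial f+S$, with $f$ convex and $S$ monotone and single-valued, then $S$ would be maximal monotone and hence continuous.

The closedness of $T$ in Theorem 2 cannot be weakened to the WDC property.

**EXAMPLE 9.** *There is a bounded, submonotone, WDC operator on $\mathbb R^2$, with nonempty compact convex values, that has no decomposition* (1) *with $f$ locally Lipschitz and quasidifferentiable.*

Let $x_j=(s_j,0)$, $j\ge1$, be distinct points that are dense in the horizontal axis. Put $\phi_0(h):=|h_2|$ and $\phi_j(h):=(4^{-j}h_1^2+h_2^2)^{1/2}$. Define $\rho_j(x_j):=0$ and
$$\rho_j(y):=(\phi_j-\phi_0)(y-x_j)\,\frac{y-x_j}{|y-x_j|^2}\qquad\text{for }y\ne x_j.$$
Then $|\rho_j|\le2^{-j}$, and $\rho_j$ is continuous off $x_j$. Let $S(x_j):=\partial\phi_j(0)$, let $S(y):=\partial\phi_0(y)$ at all other points, and set $T:=S+\sum_j\rho_j$.

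As $y\to x$ with $y\ne x$, the Hausdorff distance from $S(y)$ to $\partial\phi_0(y)$ tends to $0$. Also, $\langle\rho_j(y),h\rangle\to(\phi_j-\phi_0)(h)$ as $y\to_h x_j$. Applying (3) to $\partial\phi_0$, we find that $\langle u,h\rangle\to\sigma_{T(x)}(h)$ whenever $u\in T(y)$ and $y\to_h x$. Thus $T$ is submonotone and WDC.

Suppose that $f'(x;\cdot)\sim\sigma_{T(x)}$ for all $x$, and put
$$D(s,t):=[f(s,t)+f(s,-t)-2f(s,0)]/t.$$
For every $s$, $D(s,t)\to2$ as $t\downarrow0$. By Baire's Theorem, $D\ge1$ on $I\times(0,t_0)$ for some open interval $I$ and some $t_0>0$. But if $s_j\in I$ and $0<\lambda<2^{-j}$, then
$$\lim_{t\downarrow0}D(s_j+t,\lambda t)=2[\phi_j(1,\lambda)-\phi_j(1,0)]/\lambda\le2^j\lambda<1,$$
which is a contradiction.

Finally, strictness cannot be omitted from part (II).

**EXAMPLE 10.** *There is a submonotone cusco on $\mathbb R^2$ that has no decomposition* (1) *with $f$ semismooth and quasidifferentiable.*

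Let $E$ be the ternary Cantor set, and let $s_1,s_2,\dots$ be distinct and dense in $E$. For each $j$, choose intervals $I_k$ from the construction of $E$ that converge to $s_j$ and have lengths $\ell_k\le\operatorname{dist}(s_j,I_k)^2$. Choose them so that their closed $\ell_k$-neighborhoods are disjoint and omit $s_j$. Put
$$\gamma_j(s):=\sum_k\min\big\{\ell_k/3,\ (2\ell_k/3-\operatorname{dist}(s,I_k))^+\big\},\qquad\gamma:=\sum_j10^{-j}\gamma_j.$$
Each $\gamma_j$ is 1-Lipschitz and is $O(|s-s_j|^2)$. Since $\operatorname{dist}(I_k,E\setminus I_k)=\ell_k$, it is also constant near each point of $E\setminus\{s_j\}$. Hence $\gamma'=0$ on $E$.

For fixed $j$, choose an endpoint $p_k$ of $I_k$ and $q_k\in E\setminus I_k$ with $|p_k-q_k|=\ell_k$. For large $k$, the earlier terms of $\gamma$ take equal values at $p_k$ and $q_k$, so
$$\tau_k:=\gamma(p_k)-\gamma(q_k)\ge10^{-j}\big(\tfrac13-\tfrac19\big)\ell_k.\tag{14}$$

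Let $Z:=\{(s,\gamma(s)):s\in E\}$. Put $T:=\{0\}\times[-1,1]$ on $Z$, and
$$T(s,t):=\Big\{\Big(0,\ \frac{t-\gamma(s)}{|t-\gamma(s)|+\operatorname{dist}(s,E)^2}\Big)\Big\}\qquad\text{off }Z.$$
This cusco is continuous off $Z$. Its second component tends to $\operatorname{sign}h_2$ as $y\to_h x\in Z$ with $h_2\ne0$. It is therefore submonotone.

Suppose that $f$ is semismooth and that $f'(x;h)-|h_2|$ is linear in $h$ for every $x\in Z$. Let $e:=(0,1)$. The closed sets
$$\{x\in Z:\ f(x\pm\tau e)-f(x)\ge(\tfrac12\pm c)\tau\ \text{ for }0<\tau\le1/N\},\qquad c\in\mathbb Q,\ N\in\mathbb N,$$
cover $Z$. By Baire's Theorem, one of them contains a relative neighborhood of some point $\bar x=(s_j,\gamma(s_j))$. Take $\tau=\tau_k$, and add the inequality with the upper sign at $(q_k,\gamma(q_k))$ to the one with the lower sign at $(p_k,\gamma(p_k))$. For large $k$ this gives
$$\big[f(q_k,\gamma(p_k))-f(p_k,\gamma(p_k))\big]-\big[f(q_k,\gamma(q_k))-f(p_k,\gamma(q_k))\big]\ge\tau_k.$$
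The brackets are the increments of $f$ along two horizontal segments of length $\ell_k$. Along a subsequence, both segments converge to $\bar x$ in the same horizontal direction. By semismoothness and the Mean Value Theorem, the two increments differ by $o(\ell_k)$. This contradicts (14).

*Remark.* The constant $C_n$ obtained above grows with $n$, and we do not know whether Corollary 7 has an analogue in Hilbert space. We also have not determined whether $f$ can be chosen to be a difference of convex functions when $T$ is monotone, or whether the dimension 5 in Example 8 is the least possible.
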